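# A Worst-Case Decryption Attack on Bilinear Compressive Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilinear Compressive Security (BCS) encrypts an $s$-sparse message $x\in\mathbb C^n$ as $h*Qx$, where $Q\in\mathbb C^{m\times n}$ is a reused secret codebook and $h$ is a fresh $\sigma$-sparse filter. Its security has been argued from the difficulty of identifying $Q$, and the published attack can be disabled by a suitable filter distribution.

We give a polynomial-time known-plaintext attack that learns to decrypt without identifying $Q$ and uses no statistical model of the messages or filters. The eavesdropper guesses each message before it is revealed to her. For a Gaussian codebook with $m\gtrsim\epsilon^{-2}s\sigma$, with high probability her relative error exceeds $\epsilon$ at most about $\epsilon^{-2}\sigma^2n^2$ times. Both bounds omit factors polylogarithmic in $n$ and the number of transmissions. The messages are arbitrary, and the filters need only be independent of the key. For fixed $\epsilon$, this is the range of $m$ in the scheme's own correctness guarantee. If also $m\gtrsim\epsilon^{-2}\sigma^2$, the bound holds for all sequences of sparse messages and filters simultaneously.

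The result follows from a deterministic theorem that assumes a restricted isometry property, spectrally flat codewords and small crosstalk between shifts. Without flatness, we obtain a quasi-polynomial attack on every codebook whose hierarchical restricted isometry constant is at most a small multiple of $\epsilon^2/(\sqrt\sigma\log m)$.

## I. Introduction

A sparse vector $x$ can be computed from a few linear measurements $Qx$ by anyone who knows a suitable matrix $Q$. Keeping $Q$ secret turns compressed sensing into an inexpensive cipher [3]. Because this cipher is linear, its key cannot be used for long: the ciphertexts of $n$ known independent messages reveal it.

### A. Bilinear compressive security

Flinth, Orlicki, Einsele and Wunder [2] proposed BCS as a remedy. Alice sends $y=h*Qx$ with a new sparse filter $h$ each time, and Bob decrypts by sparse blind deconvolution. For Gaussian $Q$, he can do so once $m$ exceeds $s\sigma$ by logarithmic factors [4].

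The analysis in [1], [2] concerns retrieval of the key. For phase-symmetric filters, distinguishing all keys takes on the order of $\max(n,n^2/s^2)$ distinct plaintexts or more, and is impossible when $s=1$. The finite-sample attack in [1] needs many encryptions of each plaintext and fails for filters with white covariance. Experiments there also suggest that codebooks with sparse rows are harder to recover.

These papers leave open whether such filters admit other attacks, and what an eavesdropper can read with only partial information about the key.

### B. Key retrieval and decryption

An attack that estimates the key from moments depends on the distributions of $x$ and $h$, and Alice can answer it by changing them. She can even make the key unidentifiable. For example, she can use phase-symmetric filters and confine each message to one of several disjoint blocks of coordinates.

The question for the scheme is therefore whether *any* choice of messages and filters makes key reuse safe. To address it, we let Alice choose them adversarially and count the ciphertexts that the eavesdropper, Eve, fails to read.

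### C. An attack by online learning

Eve keeps two positive semidefinite matrices, which stand in for tensors of order two and four built from $Q$. She decrypts with them by semidefinite programming. Whenever her guess is wrong, the true plaintext yields a linear inequality that the true tensors satisfy and hers violate. She can write this inequality down without knowing the filter. A potential argument bounds how often this happens.

That learnable decryption is a weakness is well known in cryptography [9], and a recent distribution-free attack exploits linear decryption maps [10]. The difficulty here is that BCS decryption involves an unknown filter. Multichannel blind deconvolution [6], [7] corresponds to one repeated plaintext with filters from a Bernoulli-type model. Hazan and Ma [8] learn substitutes for dictionaries without a generative model, but their goal is compression and they do not recover the hidden coefficients.

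We borrow several tools:

- the mistake-bound model of Littlestone [11];
- matrix exponential updates and their entropy analysis [12], [13];
- the sparse PCA relaxation of d'Aspremont et al. [14];
- the comparison of fourth-order and second-order forms, familiar from source separation [15];
- the structured perceptron of Collins [16], for the quasi-polynomial attack.

### D. Contributions

- We give a polynomial-time attack with a polynomial failure bound under three deterministic conditions: restricted isometry, flatness and small crosstalk (Theorem 4).
- For Gaussian codebooks with $m\gtrsim\epsilon^{-2}s\sigma$, the attack works against all messages and every key-independent filter distribution. If also $m\gtrsim\epsilon^{-2}\sigma^2$, it works against key-dependent filters (Theorem 5).
- Under a restricted isometry condition and for filters with random signs and comparable tap sizes, the attack extends to codebooks with independent symmetric entries, including sparse ones (Corollary 6).
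- Every codebook with a sufficiently small hierarchical restricted isometry constant admits a quasi-polynomial attack (Theorem 7).

Section II fixes the model and Section III states the results. Section IV presents and analyzes the attack. Sections V and VI prove the theorems, and Section VII discusses their limits.

## II. System model

### A. Notation

We assume $2\le m\le n$ and $\epsilon\in(0,1]$. The letters $K$ and $c$ denote large and small absolute constants, and $\iota$ is the imaginary unit.

For a vector or matrix $v$, let $\|v\|_{(k)}$ be the Euclidean norm of its $k$ largest entries, and let $\|v\|_1$ be the sum of the moduli of all entries. We write $\langle A,B\rangle=\operatorname{tr}A^*B$, and $\|v\|_C=(v^*Cv)^{1/2}$ for $C\succeq0$.

Let $S_i$, $i\in\mathbb Z_m$, be the cyclic shifts, so that $h*w=\sum_ih_iS_iw$. The Fourier transform is $\widehat v_\ell=\sum_tv_te^{-2\pi\iota t\ell/m}$. We set
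$$\mathcal F_\kappa=\{v\in\mathbb C^m:\|\widehat v\|_\infty^2\le\kappa\}.$$

### B. The scheme and its correctness

A *transmission* consists of a nonzero $s$-sparse message $x$, a nonzero $\sigma$-sparse filter $h$, and the ciphertext $y=h*Qx$. Bob can determine $x$ only up to a scalar, so we take $\|x\|_2=1$. Eve rescales each ciphertext to $\|y\|_2=1$, which merely rescales $h$.

The lifted encryption map is
$$\mathcal A:\mathbb C^{n\times m}\to\mathbb C^m,\qquad \mathcal A(Z)=\sum_iS_iQZ_{:,i},$$
so that $y=\mathcal A(xh^T)$. The columns of $\mathcal A^*y$ are
$$b_i=Q^*S_i^*y=h_ix+E_i,\qquad\text{where }E=\mathcal A^*y-xh^T\text{ and }E_i=E_{:,i}.$$

Let $\delta_k$ be the least $\delta$ such that $\big|\|\mathcal AZ\|_2^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ for all $Z$ with at most $k$ nonzero entries. Define $\delta^{\rm hi}$ in the same way using matrices with at most $2\sigma$ nonzero columns, each $2s$-sparse. Correctness of BCS is proved in [4] by bounding hierarchical constants of this kind.

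If $\delta_{2s\sigma}\le\delta\le1/2$, the definition gives
$$\|E\|_{(s\sigma)}\le\delta\|h\|_2,\qquad \|\mathcal A^*v\|_{(s\sigma)}^2\le2\|v\|_2^2,\qquad \tfrac12\le\|h\|_2^2\le2,\qquad \|Q\|_F^2\le2n.\tag{1}$$
The last two bounds also hold if $\delta^{\rm hi}\le1/2$.

### C. Adversarial model

**Attack model 1.** The key is fixed. In each round, Eve receives a ciphertext $y$, outputs a unit vector $\tilde x$, and is then told $x$. She *fails* in that round if
$$\min_{|\theta|=1}\|x-\theta\tilde x\|_2>\epsilon.$$
She knows the numerical parameters. She chooses no plaintext, sees no filter, and knows no distribution.

A failure bound implies an ordinary known-plaintext attack. Suppose that, given the key, transmissions are i.i.d. and Eve fails at most $B$ times in $M$ rounds. Given $M$ known pairs, she trains on the first $t$, where $t$ is uniform in $\{0,\dots,M-1\}$. A fresh transmission is then distributed like round $t+1$, so she fails on it with probability at most $B/M$.

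When the number of rounds is bounded, we denote it by $T$ and put $L=\log(4n^3T)$.

## III. Security analysis

### A. Preliminaries

**Definition 2.** The *crosstalk* of a transmission is $\chi=\max_i\|E_i\|_{(s)}/\|h\|_2$. Its codeword $Qx$ is *$\kappa$-flat* if it lies within Euclidean distance $1/(4\sqrt\sigma)$ of $\mathcal F_\kappa$.

A filter has *random signs* if its taps have been multiplied by independent uniform signs, independent also of $Q$, $x$ and the original taps. We use Hoeffding's inequality for such signs $\xi_t$ and complex coefficients $g_t$:
$$\mathbb P\Big(\big|\textstyle\sum_t\xi_tg_t\big|^2>2L\sum_t|g_t|^2\Big)\le4e^{-L}.\tag{2}$$

**Lemma 3.** Let $\delta=\min(\delta_{2s\sigma},\delta^{\rm hi})$. Every transmission has $\chi\le\delta$. If the filters have random signs, then with probability at least $1-1/n$, all $T$ transmissions satisfy
$$\chi\|h\|_2\le\sqrt{2L}\,\delta\|h\|_\infty.$$

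*Proof.* The support of $xh^T$ together with $s$ entries of one column is an admissible support for both constants. This gives the first claim.

For the second, let $G=\mathcal A^*Qx-xe_0^T$, so that $E_{ki}=\sum_th_tG_{k,i-t}$. By (2) and a union bound, in all rounds and for all $k,i$,
$$|E_{ki}|^2\le2L\|h\|_\infty^2\sum_{t\in\operatorname{supp}h}|G_{k,i-t}|^2.$$
Summing over $s$ values of $k$ involves a submatrix of $G$ of size at most $s\times\sigma$. Its Frobenius norm is at most $\delta$, by the same argument as before. ∎

### B. Polynomial-time attacks

**Theorem 4.** Let $\kappa\ge1$ and $\delta=\epsilon/(1500\sqrt\kappa)$. Let $Q$ be any codebook with $\delta_{2s\sigma}\le\delta$. Consider any sequence of transmissions with $\kappa$-flat codewords and crosstalk at most $\delta/\sqrt\sigma$. There is a deterministic attack, taking time polynomial in $n$, $\kappa$ and $1/\epsilon$ per round, that fails at most
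$$O(\epsilon^{-2}\kappa^2\sigma^2n^2\log n)$$
times on the entire sequence.

By Lemma 3, the crosstalk condition is automatic if $\delta_{2s\sigma}\le\delta/\sqrt\sigma$. Gaussian codebooks satisfy it much earlier.

**Theorem 5.** Let $Q$ have i.i.d. $\mathcal{CN}(0,1/m)$ entries. In each case below, with probability $1-O(1/n)$, a polynomial-time attack fails at most $O(\epsilon^{-2}\sigma^2n^2L^3)$ times.

(a) $m\ge K\epsilon^{-2}\sigma(s+\sigma)\log^7n$. Messages and filters are arbitrary, and may depend on $Q$ and on Eve's state. The number of rounds is unlimited, and $L$ is replaced by $\log n$.

(b) $m\ge K\epsilon^{-2}s\sigma L^7$. The sequence of $T$ filters is independent of $Q$ and otherwise arbitrary. The messages are arbitrary and may depend on $Q$.

(c) $m\ge K\epsilon^{-2}s\sigma L^2$. The sequence of $T$ pairs $(x,h)$ is independent of $Q$. The filters need not be sparse, provided that
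$$\|\widehat h\|_\infty^2\le\sigma\|h\|_2^2\qquad\text{and}\qquad\|h\|_2^4\le\sigma\|h\|_4^4.$$

Part (b) covers every public distribution of $\sigma$-sparse filters, including the white ones that defeat the attack of [1]. It permits $s=1$, and messages that never determine the key.

Every $\sigma$-sparse filter satisfies the conditions in (c). So does a filter with any number of taps if it has a flat spectrum and one dominant tap, with $\sigma$ depending only on these two properties. These are the kinds of assumption behind the efficient near-optimal guarantee of [5].

One might hope to escape by making the codebook sparse.

**Corollary 6.** Let $Q$ have independent entries, each symmetric about zero but otherwise arbitrarily distributed. Suppose that the $T$ messages are independent of $Q$, and that the filters have random signs and satisfy $\|h\|_\infty^2\le2L\|h\|_2^2/\sigma$. With probability at least $1-2/n$, either $\delta_{2s\sigma}>\epsilon/(6000L^{3/2})$, or a polynomial-time attack fails at most $O(\epsilon^{-2}\sigma^2n^2L^3)$ times.

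*Proof.* Apply (2) to the signs of the entries of $Q$. With probability at least $1-1/n$, all codewords satisfy $\|\widehat{Qx}\|_\infty^2\le2L\max_j\|Q_{:,j}\|_2^2$. If $\delta_{2s\sigma}\le\epsilon/(6000L^{3/2})$, this is at most $4L$. Outside a further event of probability $1/n$, Lemma 3 gives $\chi\le2L\delta_{2s\sigma}/\sqrt\sigma$. Theorem 4 now applies with $\kappa=4L$. ∎

### C. Arbitrary codebooks

Flatness can be dropped at a cost in time.

**Theorem 7.** Let $d\ge1$ be an integer and $\gamma=\epsilon^2/(128\,d\,m^{1/(2d)})$. Suppose that $\delta^{\rm hi}\le1/2$ and that every transmission satisfies $\chi\|h\|_2\le\gamma\|h\|_\infty$. Then there is an attack whose time per round and total number of failures are both $(n^d/\epsilon)^{O(1)}$.

For $d=\lceil\log m\rceil$, the attack is quasi-polynomial and $\gamma$ is of order $\epsilon^2/\log m$. By Lemma 3, it applies to all transmissions under every codebook with $\delta^{\rm hi}\le\gamma/\sqrt\sigma$. For filters with random signs, $\delta^{\rm hi}\le\gamma/\sqrt{2L}$ suffices with probability at least $1-1/n$.

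### D. A lower bound

**Proposition 8.** Let $Q$ be Gaussian, let $\sigma$ divide $m$, and let $\epsilon\le1/2$. There is a random sequence of $\sigma n$ transmissions, independent of $Q$, on which every attack fails at least $\sigma(n-1-\log n)$ times in expectation.

*Proof.* Let $h^{(r)}$ be the filter whose Fourier transform is the indicator of $\ell\equiv r\pmod\sigma$. It is $\sigma$-sparse. Send all pairs $(e_j,h^{(r)})$ in uniformly random order.

The ciphertexts of these pairs are independent, and their laws depend only on $r$. Given the past and the current ciphertext, $j$ is therefore uniform among the indices not yet used with $r$. A guess is correct for at most one $j$. The expected number of successes is thus at most $\sigma\sum_{k\le n}1/k$. ∎

## IV. Learning to decrypt

The attack rests on the relation $b_i\approx h_ix$. If $k\notin\operatorname{supp}x$, every weighted average over $i$ of $|(b_i)_k|^2$ is small. For $k\in\operatorname{supp}x$, the weights $|x^*b_i|^2$ give an average of order at least $|x_k|^2/(\kappa\sigma)$.

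Eve does not know $x$, so she maximizes over a convex family of weights. The numerator and denominator of each average are linear in two fixed tensors, and these are what she learns.

### A. The weights

The next lemma is needed for general $d$ only in Section VI. Let $\mathcal C_d$ be the set of $C\succeq0$ on $(\mathbb C^n)^{\otimes d}$ such that $\|C_B\|_1\le s^{|B|}$ for every $B\subseteq\{1,\dots,d\}$. Here $C_B$ is the partial trace over the factors outside $B$. In particular,
$$\mathcal C_1=\{C\succeq0:\operatorname{tr}C\le1,\ \|C\|_1\le s\}.$$
Since $\|x\|_1^2\le s$, every message satisfies $(xx^*)^{\otimes d}\in\mathcal C_d$.

Split $v=v'+v''$, where $v'$ keeps the $s$ largest entries, and put $\nu(v)=\|v'\|_2+\sqrt s\|v''\|_\infty$. Then $\nu(v)\le2\|v\|_{(s)}$, and $\nu(v)=\|v\|_2$ if $v$ is $s$-sparse.

**Lemma 9.** For $C\in\mathcal C_d$, we have $\|v_1\otimes\dots\otimes v_d\|_C\le\prod_p\nu(v_p)$.

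*Proof.* Expand the product, and consider the term with $v_p''$ for $p\in B$ and $v_p'$ otherwise. Using $v_p'v_p'^*\preceq\|v_p'\|_2^2I$, its squared seminorm is at most
$$\prod_{p\notin B}\|v_p'\|_2^2\cdot\|C_B\|_1\prod_{p\in B}\|v_p''\|_\infty^2.$$
Take square roots and sum over $B$. ∎

### B. The hidden tensors

Fix $\mu\ge1$. Eve projects $y$ onto $\mathcal F_\mu$ by clipping its Fourier coefficients, and calls the result $z$. Thus $\|z\|_2\le1$. For the analysis, put $a_i=Q^*S_i^*z$.

Let $\Lambda_v(C)=\bar vv^T\otimes C$. For positive semidefinite $n\times n$ matrices $U$ and $C$, Eve can form
$$Y(C)=\frac1m\sum_t\Lambda_{S_tz}(C),\qquad X(U,C)=\frac1m\sum_t\Lambda_{S_ty}(U)\otimes\Lambda_{S_tz}(C).$$
Both are positive semidefinite, and linear and monotone in each argument. The circulant matrix $\frac1m\sum_t(S_tz)(S_tz)^*$ has eigenvalues $|\widehat z_\ell|^2/m$. Hence
$$Y(I)\preceq\tfrac\mu mI,\qquad X(I,I)\preceq I\otimes Y(I)\preceq\tfrac\mu mI.\tag{3}$$

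Let $q_i=\sum_{t,j}\overline{(S_iQ)_{tj}}\,e_t\otimes e_j$, so that $q_i^*\Lambda_v(C)q_i=\|Q^*S_i^*v\|_C^2$. The hidden tensors are
$$V^\circ=\sum_iq_iq_i^*,\qquad W^\circ=\sum_iq_iq_i^*\otimes q_iq_i^*.$$
Shifting $y$ and $z$ together only permutes the pairs $(b_i,a_i)$. Therefore
$$\langle V^\circ,Y(C)\rangle=\sum_i\|a_i\|_C^2,\qquad\langle W^\circ,X(U,C)\rangle=\sum_i\|b_i\|_U^2\|a_i\|_C^2.\tag{4}$$

### C. The algorithm

Eve holds positive definite matrices $V$ and $W$ of the same sizes as $V^\circ$ and $W^\circ$. Given $y$, she defines $R(C)\succeq0$ by $u^*R(C)u=\langle W,X(uu^*,C)\rangle$, and the seminorm
$$f(u)=\max\big\{\|u\|_{R(C)}:C\in\mathcal C_1,\ \langle V,Y(C)\rangle\le1\big\}.$$
Computing $f(u)^2$ is a semidefinite program. Once $x$ is revealed, she also knows
$$u_k=(I-xx^*)e_k,\qquad\omega_k=\tfrac12\big(|x_k|^2+1/s\big).$$
Any $s$ of the $\omega_k$ sum to at most one.

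**Algorithm 1.** The parameters are $\mu\ge1$, $\lambda\in(0,1]$ and $\rho=\epsilon\lambda/30$. Initially $V$ and $W$ are multiples of the identity with trace one. Each round proceeds as follows.

1. For each $j$, find $C_j$ attaining $f(e_j)$. Put $v_j=R(C_j)e_j/f(e_j)$, or $v_j=0$ if $f(e_j)=0$.
2. Choose the $v_j$ with the largest $\|v_j\|_{(s)}$. Keep its $s$ largest entries, normalize, and output the result. If it is zero, output any unit vector.
3. Receive $x$, and let $X=X(xx^*,xx^*)$ and $Y=Y(xx^*)$. If
$$\langle W,X\rangle<\tfrac{\lambda^2}4\big(1+\langle V,Y\rangle\big),$$
add $\frac m\mu X$ to $\log W$, subtract $\frac m\mu Y$ from $\log V$, and end the round.
4. Find $C_k'$ attaining $f(u_k)$, and let $J$ index the $s$ largest values $f(u_k)$. If $\sum_{k\in J}f(u_k)^2>\rho^2$, let
$$X=\sum_{k\in J}X(u_ku_k^*,C_k'),\qquad Y=\sum_{k\in J}\omega_kY(C_k'),$$
subtract $\frac m\mu X$ from $\log W$, and add $\frac{\rho^2}{25\lambda^2}\frac m\mu Y$ to $\log V$.

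The two updates correspond to two inequalities for the true key.

**Definition 10.** A round is *legible* if
$$\sum_i|x^*b_i|^2|x^*a_i|^2\ge\lambda^2\Big(1+\sum_i|x^*a_i|^2\Big)\tag{5}$$
and, for all $J$ with $|J|\le s$ and all $C_k\in\mathcal C_1$,
$$\sum_{k\in J}\sum_i|u_k^*b_i|^2\|a_i\|_{C_k}^2\le\frac{\rho^2}{25}\Big(8+\sum_{k\in J}\omega_k\sum_i\|a_i\|_{C_k}^2\Big).\tag{6}$$

**Theorem 11.** If $\|Q\|_F^2\le2n$ and every round is legible, Algorithm 1 fails at most $O(\epsilon^{-2}\lambda^{-2}\mu n^2\log n)$ times.

This follows from the next two lemmas. The first holds for arbitrary positive definite $V$ and $W$.

**Lemma 12.** Eve does not fail in a round without an update.

*Proof.* The matrix $xx^*/(1+\langle V,Y(xx^*)\rangle)$ is feasible in the definition of $f$. Since neither update occurs,
$$f(x)\ge\lambda/2,\qquad\big\|(f(u_k))_k\big\|_{(s)}\le\rho.$$

By Cauchy–Schwarz for $R(C_j)$, we have $|u^*v_j|\le f(u)$ for all $u$. Also $e_j^*v_j=f(e_j)$. Put $\alpha_j=x^*v_j$. The $k$th entry of $v_j-\alpha_jx$ is $u_k^*v_j$, so
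$$\|v_j-\alpha_jx\|_{(s)}\le\rho\qquad\text{for every }j.\tag{7}$$

We next show that some $\alpha_j$ is large. The at most $s$ indices with $|x_j|^2\ge1/(2s)$ carry at least half of $\|x\|_2^2$. One of them therefore satisfies $f(u_j)\le\sqrt2\rho|x_j|$. For this index, $e_j=u_j+\bar x_jx$ gives
$$|x_j|f(x)-f(u_j)\le f(e_j)=e_j^*v_j\le f(u_j)+|x_j||\alpha_j|.$$
Hence $|\alpha_j|\ge\lambda/2-3\rho$.

By (7), $\|v_j\|_{(s)}$ and $|\alpha_j|$ differ by at most $\rho$ for every $j$. The vector $v$ chosen in step 2 thus has a coefficient with $|\alpha|\ge\lambda/2-5\rho=\lambda/3$. Consequently $v/\alpha=x+g$ with $\|g\|_{(s)}\le\epsilon/10$.

Let $B$ index the $s$ largest entries of $x+g$, and let $B_0\supseteq\operatorname{supp}x$ have size $s$. Then
$$\|x_{B_0\setminus B}\|_2\le\|g_{B\setminus B_0}\|_2+\|g_{B_0\setminus B}\|_2\le2\|g\|_{(s)}.$$
So $(x+g)_B$ is within $\sqrt5\,\epsilon/10$ of $x$. Normalization at most doubles this distance, which leaves an error below $\epsilon/2$. ∎

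**Lemma 13.** Under the hypotheses of Theorem 11, there are $O(\mu n^2\log n/\rho^2)$ updates.

*Proof.* For $A\succeq0$ and $B\succ0$, let
$$D(A\|B)=\operatorname{tr}(A\log A-A\log B-A+B),$$
which is nonnegative by Klein's inequality. Suppose that $B'=\exp(\log B+\eta H)$ with $0\preceq H\preceq I$ and $\eta\in\mathbb R$. The Golden–Thompson inequality and $e^{\eta H}\preceq I+(e^\eta-1)H$ give
$$D(A\|B')-D(A\|B)\le-\eta\langle A,H\rangle+(e^\eta-1)\langle B,H\rangle.\tag{8}$$

We track
$$\Psi=D(W^\circ\|W)+\lambda^2D(V^\circ\|V)\ge0.$$
Since $\operatorname{tr}W^\circ\le4mn^2$ and $\operatorname{tr}V^\circ\le2mn$, its initial value is $O(mn^2\log n)$.

In both updates, $\frac m\mu X$ and $\frac m\mu Y$ lie between $0$ and $I$, by (3). For step 4 this uses $C_k'\preceq I$, $\sum_{k\in J}u_ku_k^*\preceq I$ and $\sum_{k\in J}\omega_k\le1$. We may therefore apply (8).

In step 3, relations (4) and (5) give $\langle W^\circ,X\rangle\ge\lambda^2(1+\langle V^\circ,Y\rangle)$. Thus
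$$\begin{aligned}\tfrac\mu m\Delta\Psi&\le-\langle W^\circ,X\rangle+(e-1)\langle W,X\rangle+\lambda^2\langle V^\circ,Y\rangle-(1-e^{-1})\lambda^2\langle V,Y\rangle\\&\le-\lambda^2+0.43\lambda^2\big(1+\langle V,Y\rangle\big)-0.63\lambda^2\langle V,Y\rangle\\&\le-\lambda^2/2.\end{aligned}$$

In step 4, we have $\langle W,X\rangle>\rho^2$ and $\langle V,Y\rangle\le1$. Relations (4) and (6) give $\langle W^\circ,X\rangle\le\frac{\rho^2}{25}(8+\langle V^\circ,Y\rangle)$. Using $e^\eta-1\le2\eta$ on $[0,1]$,
$$\begin{aligned}\tfrac\mu m\Delta\Psi&\le\langle W^\circ,X\rangle-0.63\langle W,X\rangle-\tfrac{\rho^2}{25}\langle V^\circ,Y\rangle+\tfrac{2\rho^2}{25}\langle V,Y\rangle\\&\le(0.32-0.63+0.08)\rho^2\\&\le-\rho^2/5.\end{aligned}$$
Every update thus lowers $\Psi$ by at least $m\rho^2/(5\mu)$. ∎

### D. Complexity

A round requires at most $2n$ semidefinite programs and two exponentials of matrices of order at most $m^2n^2$. The traces of $V$ and $W$ stay polynomially bounded, because $\Psi$ does not increase and $D(A\|B)\ge\frac12\operatorname{tr}B-\operatorname{tr}A$. Their logarithms are sums of polynomially many matrices of polynomial norm.

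Exact maximizers are not needed. If feasible matrices attain the values of $f$ within $\zeta$, the updates remain valid, and the estimates for $v_j$ and $\alpha_j$ change by $O(\sqrt s\,\zeta)$. Both lemmas leave slack, so inverse-polynomial precision suffices.

## V. Proofs of Theorems 4 and 5

### A. Proof of Theorem 4

Take $\mu=2\kappa\sigma$ and $\lambda^2=1/(12\kappa\sigma)$. By Theorem 11, it suffices to show that every round is legible.

Put $\tau=2\delta^2/\sigma$. The choice of $\delta$ ensures $\tau\le\rho^2/100$. The crosstalk bound and (1) give
$$\|E_i\|_{(s)}^2\le\tau\quad\text{for all }i,\qquad\|E\|_{(s\sigma)}^2\le\sigma\tau.\tag{9}$$

*Proof of (5).* Write $w=Qx=w'+w''$ with $w'\in\mathcal F_\kappa$ and $\|w''\|_2\le1/(4\sqrt\sigma)$. Since $\|\widehat h\|_\infty\le\sqrt{2\sigma}$, we have $h*w'\in\mathcal F_\mu$. As $z$ is the closest point of $\mathcal F_\mu$ to $y$,
$$\|y-z\|_2\le\|h*w''\|_2\le\sqrt2/4.$$

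Let $\mathcal I=\operatorname{supp}h$. We have $\sum_{i\in\mathcal I}\bar h_i\,x^*a_i=\langle y,z\rangle$, and $\sum_{i\in\mathcal I}|x^*a_i|^2\le2$ by (1). Using $x^*b_i=h_i+x^*E_i$ and (9),
$$\Big|\sum_{i\in\mathcal I}\overline{x^*b_i}\;x^*a_i\Big|\ge1-\frac{\sqrt2}4-\sqrt{2\sigma\tau}\ge\frac12.$$
By Cauchy–Schwarz, the left side of (5) is at least $1/(4\sigma)$. On the other hand, Parseval's identity gives
$$\sum_i|x^*a_i|^2=\frac1m\sum_\ell|\widehat w_\ell|^2|\widehat z_\ell|^2\le\big(\sqrt\kappa+\sqrt\mu\,\|w''\|_2\big)^2\le2\kappa.$$
The right side of (5) is therefore at most $3\kappa\lambda^2=1/(4\sigma)$.

*Proof of (6).* Let $\Omega$ index the $s\sigma$ largest entries of $E$. By (9), $|E_{ki}|^2\le\tau/s$ outside $\Omega$. Since $u_k^*b_i=E_{ki}-x_k\,x^*E_i$,
$$|u_k^*b_i|^2\le2|E_{ki}|^2\,\mathbf 1_{(k,i)\in\Omega}+4\tau\omega_k.\tag{10}$$

To handle the entries in $\Omega$, put $p_i=4\|a_i\|_{(s)}^2$. Lemma 9 gives $\|a_i\|_{C_k}^2\le p_i$ for every $k$. By (1), any $\sigma$ of the $p_i$ sum to at most $8$. Let $\mathcal I'$ index the $\sigma$ largest, so that all others are at most $8/\sigma$. Then
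$$\sum_{\substack{(k,i)\in\Omega\\k\in J}}|E_{ki}|^2p_i\le\sum_{i\in\mathcal I'}p_i\|E_i\|_{(s)}^2+\frac8\sigma\|E\|_{(s\sigma)}^2\le16\tau.$$
By (10), the left side of (6) is at most
$$4\tau\Big(8+\sum_{k\in J}\omega_k\sum_i\|a_i\|_{C_k}^2\Big).$$
Since $4\tau\le\rho^2/25$, this proves (6). ∎

### B. Proof of Theorem 5

Taking Fourier transforms of the columns of $Q$ gives a matrix with i.i.d. $\mathcal{CN}(0,1)$ entries. Fix unit vectors $u$, $x$ and $h$ with $\|\widehat h\|_\infty^2\le\sigma$, and leave $y=h*Qx$ unnormalized for now. Then
$$u^*E_i=\frac1m\sum_\ell e^{2\pi\iota i\ell/m}\,\widehat h_\ell\Big(\overline{(\widehat{Qu})_\ell}\,(\widehat{Qx})_\ell-u^*x\Big).$$
The bracketed terms are independent, centered and uniformly subexponential. Bernstein's inequality [18] yields
$$\mathbb P(|u^*E_i|>t)\le4e^{-cmt^2}\qquad\text{for }0<t\le1/\sqrt\sigma.\tag{11}$$

*Parts (a) and (b).* We verify the hypotheses of Theorem 4 with $\kappa=4\log(256\sigma)$, so that $\delta^{-2}=O(\epsilon^{-2}\log n)$.

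For each support of size $k$ in $\mathbb C^N$, take a $1/2$-net of the unit sphere on that support. Together these nets have at most $(25N)^k$ points. Every $k$-sparse unit vector lies in twice their convex hull.

*Restricted isometry.* We use the following case of Theorem 3.3 of Romberg and Neelamani [17]. Concatenate $p$ independent $m\times m$ circulant matrices, each generated by i.i.d. real $\mathcal N(0,1/m)$ entries. If $m\ge K\delta^{-2}k\log^6(mp)$, the restricted isometry constant of order $k$ is at most $\delta$ with probability $1-O(1/(mp))$.

Write $Q=(Q_1+\iota Q_2)/\sqrt2$ with real $Q_1,Q_2$. Then $\mathcal A(Z)$ equals the lifted map of $[Q_1\ Q_2]$ applied to the stacked matrix $(Z;\iota Z)/\sqrt2$. This matrix has the same norm as $Z$ and twice as many nonzero entries. A real matrix has the same restricted isometry constants over $\mathbb R$ and $\mathbb C$. Taking $p=2n$ and $k=4s\sigma$ gives $\delta_{2s\sigma}\le\delta$.

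*Flatness.* For a fixed unit vector $x$ and $g\sim\mathcal{CN}(0,1)$,
$$\mathbb E\operatorname{dist}(Qx,\mathcal F_{\kappa/4})^2\le\mathbb E(|g|^2-\kappa/4)_+=e^{-\kappa/4}=\frac1{256\sigma}.$$
The distance is $1$-Lipschitz in $Qx$. By Gaussian concentration, it exceeds $1/(8\sqrt\sigma)$ with probability at most $e^{-m/(256\sigma)}$. A union bound covers the $(25n)^s$ net points. Since $2\mathcal F_{\kappa/4}=\mathcal F_\kappa$, convexity shows that all codewords are $\kappa$-flat.

*Crosstalk.* Apply (11) with $t=\delta/(8\sqrt\sigma)$, for all $i$ and all net points $u$ and $x$. In (a), let $h$ range over a net of $\sigma$-sparse unit vectors. In (b), condition on the filters and let $h$ range over their $T$ normalizations.

The logarithm of the number of events is $O((s+\sigma)\log n)$ in (a) and $O(sL)$ in (b). Each has probability at most $4e^{-c\delta^2m/(64\sigma)}$, so their union has probability $O(1/n)$. The form $u^*E_i$ is real-linear in each of $u$, $x$ and $h$. Passing from the nets to all sparse unit vectors therefore costs at most a factor $8$. Hence $\chi\le\delta/\sqrt\sigma$, and Theorem 4 applies.

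*Part (c).* Condition on the messages and filters, and first scale to $\|h\|_2=1$. Let $t=K_1\sqrt{L/m}$ for a large absolute constant $K_1$. With probability $1-O(1/n)$, we have $\|Q\|_F^2\le2n$, and in all rounds and for all $k,i$,
$$\|\widehat{Qx}\|_\infty^2\le L,\qquad\tfrac12\le\|y\|_2^2\le2,\qquad|E_{ki}|\le t,\qquad|x^*E_i|\le t.$$
The first bound is the exponential tail bound. The second is Bernstein's inequality with weights $|\widehat h_\ell|^2/m\le\sigma/m$. The last two follow from (11).

Now rescale to $\|y\|_2=1$, which changes $h$ and $E$ by a factor between $1/\sqrt2$ and $\sqrt2$. Take $\mu=2\sigma L$ and $\lambda^2=1/(32\sigma L)$. Then $z=y$ and $a_i=b_i$. We have $\sum_i|x^*b_i|^2\le L$ and, because $m\ge K\sigma L^2$,
$$\Big(\sum_i|x^*b_i|^4\Big)^{1/4}\ge\|h\|_4-\sqrt2\,t\,m^{1/4}\ge\tfrac12\sigma^{-1/4}.$$
This proves (5). The assumption on $m$ also gives
$$|u_k^*b_i|^2\le8t^2\le\frac{\rho^2}{50s}\le\frac{\rho^2}{25}\,\omega_k,\tag{12}$$
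which proves (6). Theorem 11 completes the proof. ∎

**Remark 14.** In case (c), Eve can read digital messages exactly. Modify step 4 to update on a single index $k$ whenever $f(u_k)^2>\rho^2/s$. Use $X=X(u_ku_k^*,C_k')$ and $Y=Y(C_k')$, and replace $\rho^2$ by $\rho^2/s$ in the update of $V$.

By (12), the proof of Lemma 13 applies with a bound larger by a factor $s$. In a round without an update, the proof of Lemma 12 now gives $\|g\|_\infty\le\epsilon/(10\sqrt s)$. This determines a message with $s$ QPSK symbols exactly, up to its global phase.

## VI. Proof of Theorem 7

For $C\in\mathcal C_d$, let $X(C)=(\bar yy^T)^{\otimes d}\otimes C$, with the factors reordered to act on $(\mathbb C^m\otimes\mathbb C^n)^{\otimes d}$. Put $W^\circ=\sum_i(q_iq_i^*)^{\otimes d}$. Then
$$\|X(C)\|_F\le1,\qquad\|W^\circ\|_F\le m(2n)^d,\qquad\langle W^\circ,X(C)\rangle=\sum_i\|b_i^{\otimes d}\|_C^2.$$

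Eve starts with $W=0$. In each round she finds $C\in\mathcal C_d$ maximizing $\langle W,X(C)\rangle$ to within an additive error of one. She outputs a top eigenvector $\tilde x$ of $C_{\{1\}}$. If she fails, she adds
$$\Delta=X\big((xx^*)^{\otimes d}\big)-X(C)$$
to $W$. The maximization is a semidefinite program of size $n^{O(d)}$.

We first estimate the true score. Let $r=2\gamma\|h\|_\infty$, so that $\nu(E_i)\le r$. By Lemma 9,
$$\|b_i^{\otimes d}-h_i^dx^{\otimes d}\|_C\le(|h_i|+r)^d-|h_i|^d\le dr(|h_i|+r)^{d-1}.$$
We have $rm^{1/(2d)}\le\frac{\epsilon^2}{64d}\|h\|_{2d}$. By the inequalities of Hölder and Minkowski, the $\ell_2$ norm over $i$ of the right side is at most
$$dr\,m^{1/(2d)}\big(\|h\|_{2d}+rm^{1/(2d)}\big)^{d-1}\le\tfrac{\epsilon^2}{32}\|h\|_{2d}^d.$$
Thus, for every $C\in\mathcal C_d$,
$$\Big|\langle W^\circ,X(C)\rangle^{1/2}-\|h\|_{2d}^d\,\|x^{\otimes d}\|_C\Big|\le\tfrac{\epsilon^2}{32}\|h\|_{2d}^d.\tag{13}$$

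Suppose that $x^*C_{\{1\}}x\ge1-\epsilon^2/4$. Since the trace is at most one, all eigenvalues of $C_{\{1\}}$ other than the largest are at most $\epsilon^2/4$. Then $|\tilde x^*x|^2\ge1-\epsilon^2/2$, and Eve succeeds. A failure therefore implies
$$\|x^{\otimes d}\|_C\le(x^*C_{\{1\}}x)^{1/2}\le1-\epsilon^2/8.$$
Apply (13) to this $C$ and to $(xx^*)^{\otimes d}$. Since $\|h\|_\infty^2\ge1/(2\sigma)$, we obtain
$$\langle W^\circ,\Delta\rangle\ge\tfrac{\epsilon^2}{16}\|h\|_{2d}^{2d}\ge\tfrac{\epsilon^2}{16}(2\sigma)^{-d}.$$

Eve's choice of $C$ ensures $\langle W,\Delta\rangle\le1$, and $\|\Delta\|_F\le2$. After $N$ failures, we thus have $\|W\|_F^2\le6N$ and
$$N\,\tfrac{\epsilon^2}{16}(2\sigma)^{-d}\le\langle W^\circ,W\rangle\le m(2n)^d\sqrt{6N}.$$
Hence $N=O\big(\epsilon^{-4}m^2(4\sigma n)^{2d}\big)$. ∎

## VII. Discussion

These results are consistent with the identifiability bounds of [1], [2]. Eve's matrices need not converge to $V^\circ$ and $W^\circ$, or correspond to any codebook. They only have to pass two tests on the transmissions that actually occur.

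The results have four limits.

- The polynomial-time attack works with matrices of order $m^2n^2$. It establishes an asymptotic break, and we do not claim that it is practical.
- Outside Remark 14, Eve decrypts to relative error $\epsilon$, and the required $m$ grows as $\epsilon^{-2}$. Information encoded below this precision is not covered.
- For polynomial time we assume flatness and small crosstalk in addition to restricted isometry. Whether a small absolute restricted isometry constant alone suffices remains open.
- The true number of failures lies between about $\sigma n$ and about $\sigma^2n^2$. We have not closed this gap.

## VIII. Conclusion

With a Gaussian codebook and $m$ above $s\sigma$ by polylogarithmic factors, no distribution of sparse messages and key-independent sparse filters makes unlimited key reuse in BCS safe against known plaintexts. A polynomial-time eavesdropper reads all but polynomially many transmissions to any fixed accuracy, even when the key cannot be identified. Non-identifiability of the key is therefore not sufficient as a security argument for schemes of this kind.
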